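# Partial Queries to a User Who Looks Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

With partial queries, networks on $n$ variables over many constraint languages can be learned in $O(n\log n)$ queries. Such bounds assume that the user rejects a partial assignment only when it violates a constraint of the target network. We consider users who may also reject assignments that extend to no solution, and show that they can cancel almost the whole gain. Fix a finite language over a finite domain whose relations are non-empty, have arity $r\ge2$, and share no constant tuple. Every deterministic learner then needs $\Omega((n/\log n)^r)$ queries, while exhaustive questioning uses $O(n^r)$. It suffices that the user knows polynomially many implied nogoods of length $O(\log n)$. For each $r$, we give a Boolean language on which neither the bound nor this length can be improved. For the sublanguages of $\{=,\neq,>\}$, every previously subquadratic deterministic query complexity becomes $\Theta(n^2/\log^2 n)$.

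## 1 Introduction

Constraint acquisition builds a constraint network for a user who can recognize solutions but cannot write the model. If the learner may only submit complete assignments, exponentially many questions can be necessary [4]. Bessiere et al. [2] avoid this with *partial queries*, which assign only some of the variables. Their algorithm QuAcq2 learns $m$ constraints out of $b$ candidates in $O(m\log n+b)$ queries. They also determine the optimal number of queries for each sublanguage of $\{=,\neq,>\}$. It is often $O(n\log n)$, far below $b$.

Bessiere, Carbonnel and Katsirelos [3] extended this phenomenon to arbitrary finite languages. They proved an upper bound of $O(\mathrm{CL}(n)\log n)$, where $\mathrm{CL}$ is the chain length of the language, and a lower bound in terms of its non-redundancy. Both parameters have since been studied intensively (see [5]). For instance, "exactly one of these $r$ Boolean variables is true" has $\Theta(n^r)$ candidate constraints and is learned in $O(n\log n)$ queries.

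These results rest on a convention stressed in [2]: a positive answer means that no target constraint is violated, and does not promise that the assignment extends to a solution. The convention is meant to spare the user an NP-complete task. However, it also *forbids* her to reject an assignment that she can see leads nowhere. An expert who knows redundant rules will sometimes do so. Her answer is true, and it may seem that it can only help.

We show that the savings do not survive if such answers are allowed.

* Suppose that the relations of arity at least $r\geq2$ have no common constant value. Then deterministic learners need $\Omega((n/\log n)^r)$ queries (Theorem 2). The hard targets have $O(n)$ constraints. The user behaves exactly as in [2], except that her network also contains implied nogoods of length $O(\log n)$. For randomized learners we prove the weaker bound $\Omega(n^{r-1}/\log^r n)$.
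* The deterministic bound is sharp in two ways (Theorem 3). For Boolean relations consisting of a single tuple, $O((n/\log n)^r)$ queries suffice. If the user's only extra knowledge consists of nogoods of length $o(\log n)$, then $n^{1+o(1)}$ queries suffice for these relations.
* Every subquadratic entry in the classification of [2] becomes $\Theta(n^2/\log^2 n)$ (Corollary 1).
* If the user detects *every* dead end, the bound $O(\mathrm{CL}(n)\log n)$ holds again (Theorem 1).

Thus "exactly one of $r$" costs $O(n\log n)$ queries if the user never looks ahead or always does, and nearly $n^r$ if she may do anything in between. Our upper bounds count queries and make no claim about running time.

The closest model we know of lets the user omit answers [10]. Here she answers every query. Khardon and Roth [9] compare several readings of partial assignments in learning to reason. Our proofs borrow the rigidity of cores [6], the potential method of Erdős and Selfridge [7], halving with membership queries [8], and dependent random choice [11].

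Section 2 fixes notation and Section 3 compares the kinds of users. Section 4 proves the lower bound. Section 5 shows that it is tight on simple languages, and Section 6 lists open questions.

## 2 Background

The variables form a set $X$ of size $n$ and share a finite domain $D$ of size $d\ge2$. A *language* $\Gamma$ is a finite set of non-empty relations over $D$. The *basis* $B$ contains every constraint obtained by applying a relation of $\Gamma$ to distinct variables. A *network* is a subset of $B$, and $sol(T)$ is the set of solutions of a network $T$. Networks with the same solutions are *equivalent*. Hidden constants depend only on $D$ and $\Gamma$, logarithms are binary, and $n$ is large.

A *query* is an assignment $e$ to a subset of $X$, and $e[Y]$ is its restriction to $Y$. It *violates* a constraint if it assigns the whole scope and the resulting tuple is not in the relation. The user holds a target network $T$ and *accepts* or *rejects* each query. The learner must output a network equivalent to $T$. Learners are deterministic unless stated otherwise, and we count queries in the worst case.

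Let $\mathcal C_n$ be the family of solution sets of networks. Since answers are binary, at least $\log|\mathcal C_n|$ queries are needed. The *chain length* $\mathrm{CL}(n)$ is the maximum length of a sequence of constraints of $B$, none of which is implied by its predecessors. Every network is equivalent to one with at most $\mathrm{CL}(n)$ constraints, so $\log|\mathcal C_n|=O(\mathrm{CL}(n)\log n)$. If all relations are defined by linear equations over a fixed field containing $D$, a dimension count gives $\mathrm{CL}(n)\le n+1$.

A *common constant* of a set of relations is a value $a$ such that each of them contains $(a,\dots,a)$. A binary relation is a *product* if it has the form $P\times Q$. It is *rectangular* if it contains $(a',b')$ whenever it contains $(a,b)$, $(a,b')$ and $(a',b)$. A rectangular relation is a union of *blocks* $P_i\times Q_i$, where the $P_i$ are pairwise disjoint and so are the $Q_i$.

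## 3 Plain Users versus Users Who Look Ahead

A *dead end* is a query that extends to no solution of $T$. A user is *admissible* if she rejects every query that violates a constraint of $T$, and rejects only dead ends. Three kinds of admissible users are of particular interest.

* The *plain* user rejects only the queries that violate a constraint of $T$. This is the user of [2, 3].
* The *perfect* user rejects all dead ends.
* An *$\ell$-informed* user knows a set $\mathcal N$ of dead ends, called *nogoods*, each on at most $\ell$ variables. She rejects a query if and only if it violates a constraint of $T$ or contains a nogood. She is thus a plain user whose network has redundant constraints outside the basis.

Throughout, $W$ denotes the set of complete assignments that contain no query rejected so far. We always have $sol(T)\subseteq W$. A learner who knows that $W=sol(T)$ can stop and return all constraints of $B$ satisfied by every member of $W$.

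Suppose that arities are at most $r$. After all assignments of $r$ variables have been asked, $W=sol(T)$. Hence $O(n^r)$ queries suffice for every admissible user. This is essentially the strategy of testing candidates one at a time, used for example in [1]. With the perfect user one can do much better.

**Theorem 1.** *Every language can be learned from the perfect user in $O(\mathrm{CL}(n)+\log|\mathcal C_n|)$ queries.*

*Proof.* The learner maintains the family $V\subseteq\mathcal C_n$ of solution sets consistent with the answers, a network $L$ implied by $T$, and a list $E$ of solutions of $T$. Let $\alpha=1/(d+1)$, and let $p(e)$ be the fraction of members of $V$ that contain an extension of $e$.

If some query has $\alpha\le p(e)\le1-\alpha$, the learner asks it. Otherwise every query is *likely* ($p>1-\alpha$) or *unlikely* ($p<\alpha$). A likely query can be extended to any further variable so that $p>(1-\alpha)/d=\alpha$. It therefore extends to a likely complete assignment.

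In this second case, the learner picks $c\in B$ that is neither implied by $L$ nor violated by a member of $E$. If there is none, $L$ implies every constraint of $T$, and the learner returns $L$.

* If some tuple violating $c$ is likely, it asks a likely complete extension. If this is accepted, it is appended to $E$.
* Otherwise it asks all the $O(1)$ tuples violating $c$. If all are rejected, $c$ is added to $L$.

Each round thus enlarges $L$, enlarges $E$, or multiplies $|V|$ by at most $1-\alpha$. The last event occurs $O(\log|\mathcal C_n|)$ times, and the first at most $\mathrm{CL}(n)$ times. The constraint picked for the $i$th member of $E$ is violated by that member and satisfied by all earlier ones. In reverse order, none of these constraints is implied by its predecessors, so $|E|\le\mathrm{CL}(n)$. ∎

## 4 A Lower Bound for Constraint Acquisition with Look-Ahead

We build an adversary that rejects large queries using nogoods that carry almost no information, and accepts small queries. It must eventually justify all its nogoods with genuine constraints, without contradicting any positive answer.

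### 4.1 Description of the adversary

The target is assembled from copies of a small network. A *relay of order $r$* consists of:

* integers $k,M\ge1$, a set $\Theta\subseteq D^k$ of at least two *codes*, and a finite set $H$ of *modes*;
* for each mode $h$ and code $\theta$, a non-empty set $A(h,\theta)=A_1(h,\theta)\times\dots\times A_k(h,\theta)\subseteq D^k$;
* for each sequence of codes $\theta_0,\dots,\theta_M$, a network $K(\theta_0,\dots,\theta_M)$ over $\Gamma$ on $M+1$ disjoint *groups* of $k$ variables.

These must satisfy three conditions.

**(R1)** Each constraint of $K(\theta_0,\dots,\theta_M)$ involves at least $r$ groups, and is satisfied when each group $i$ takes the value $\theta_i$.

**(R2)** For every solution of $K(\theta_0,\dots,\theta_M)$, there is a mode $h$ such that each group $i$ takes a value in $A(h,\theta_i)$. For fixed $\theta$, the sets $A(h,\theta)$ are pairwise disjoint.

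**(R3)** Every mode $h$ is sensitive or blind. It is *sensitive* if, for every $j$ and $v\in D$, some code $\theta$ has $v\notin A_j(h,\theta)$. It is *blind* if $A(h,\theta)$ is a set $A(h)$ independent of $\theta$, this set contains no code, and every network $K$ is satisfied whenever all groups take values in $A(h)$.

By (R2), copies of $K$ that share a group have the same mode in any solution.

Fix a relay of order $r\ge2$ and form $N=\lfloor n/k\rfloor$ groups. The leftover variables stay unconstrained, and we ignore their values. A query *touches* a group if it assigns one of its variables. A query is *blind* if, for some blind mode $h$, every value it gives to the $j$th variable of a group lies in $A_j(h)$.

Let $s=\Theta(\log n)$ be the least integer with $|H|(1-1/|\Theta|)^s\le n^{-r}$, and put
$$\lambda=\Big\lfloor 2^{-M-3}\Big(\frac N{3s}\Big)^{r-1}\Big\rfloor,\qquad q=\Big\lfloor\frac{\lambda N}{4(M+1)s}\Big\rfloor=\Theta\big((n/\log n)^r\big).$$

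The adversary answers up to $q$ queries. At any time, one group is the *anchor* and each other group is *open* or *closed*. Exactly the open groups have no code. The anchor and the open groups are called *live*. Initially the anchor and its code are arbitrary, and all other groups are open.

The adversary also keeps a network $T_0$, a set $\mathcal N$ of nogoods, and a family of *marked* $r$-sets of groups, all initially empty. Each group has a *load*, initially zero. A query $e$ is answered by the first rule that applies.

1. If $e$ violates a constraint of $T_0$ or contains a member of $\mathcal N$, reject.
2. If $e$ is blind, accept.
3. If $e$ touches at least $s$ open groups, reject. Add to $\mathcal N$ a non-blind restriction of $e$ that touches at least $s$ open groups and has at most $s+|H|$ variables. To obtain it, keep one variable from each of $s$ open groups, and one offending variable for each blind mode.
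4. Otherwise accept. Let $Z$ consist of the anchor and the open groups touched by $e$, so that $|Z|\le s$. Mark all $r$-subsets of $Z$, and add one to the load of each group in $Z$.

A *support* for a live group $g$ is a set $J$ of $M$ open groups other than $g$ such that no $r$-subset of $J\cup\{g\}$ or of $J\cup\{F\}$ is marked, where $F$ is the anchor. After each answer, and as long as some live group $g$ has load $\lambda$, the adversary performs a *closing step*:

* It chooses a support $J$ for $g$ and gives codes to the open groups of $J\cup\{g\}$.
* It adds to $T_0$ a copy of $K$ on $J\cup\{F\}$ and a copy on $J\cup\{g\}$, each for the codes of its groups.
* It makes one group of $J$ the anchor, and closes $F$, $g$ and the rest of $J$.

It remains to choose the codes. A *coding* gives a code $\theta_g$ to every group $g$. A query *fits* a coding if, for some mode $h$, every value it gives to the $j$th variable of a group $g$ lies in $A_j(h,\theta_g)$. Let $\Phi$ be the expected number of members of $\mathcal N$ that fit when the open groups receive independent uniform codes. In a closing step, the adversary picks codes that do not increase $\Phi$. These exist by averaging.

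### 4.2 An example

Take $\Gamma=\{\neq\}$ over $\{0,1\}$. Groups are pairs of variables, and the codes are $01$ and $10$. On three groups, let $K$ join every two variables that lie in different groups and have different coded values. This is a cycle of length six. Its solutions are the coded assignment and its complement, which give two sensitive modes.

Early in the game, a learner who shrinks a rejected assignment by binary search finds a nogood on $s$ variables rather than a disequality. That nogood excludes only a fraction $2^{1-s}$ of the codings. An accepted query marks fewer than $s^2$ pairs of groups. A closing step is needed only once some group has collected $\Theta(n/s)$ accepted queries, so the adversary lasts for $\Theta(n^2/s^2)$ queries.

### 4.3 Theoretical analysis

We first check that the adversary can always proceed.

**Proposition 1.** *During the first $q$ queries and the closing steps that follow them, more than $N/2+1$ groups are open and every live group has a support.*

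*Proof.* Loads never exceed $\lambda$, and their sum is at most $qs$. Each closing step closes a group of load $\lambda$, so there are at most $qs/\lambda\le N/(4(M+1))$ such steps. Each uses at most $M+1$ open groups. Hence at least $3N/4-1$ groups remain open.

A live group belongs to at most $\lambda\binom{s-1}{r-1}$ marked sets. Draw the members of $J$ uniformly, without replacement, from the open groups other than $g$. Consider $r$ fixed positions in $J\cup\{g\}$ or in $J\cup\{F\}$. Condition on the group in one of them, choosing the position of $g$ or $F$ if it is present. The other $r-1$ groups form a uniform subset of a set of size at least $N/3$. So these $r$ groups form a marked set with probability at most $\lambda(3s/N)^{r-1}\le2^{-M-3}$. There are at most $2^{M+2}$ choices of positions, so $J$ is a support with probability at least $1/2$. ∎

**Proposition 2.** *After at most $q$ queries, there are two inequivalent satisfiable networks with $O(n)$ constraints and the following property. For either one, every member of $\mathcal N$ is a dead end, and the user informed of $\mathcal N$ gives exactly the adversary's answers.*

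*Proof.* A non-blind query cannot fit under a blind mode. If it touches $s$ open groups, it fits under a given sensitive mode with probability at most $(1-1/|\Theta|)^s$. Hence

$$\text{a non-blind query touching at least $s$ open groups fits with probability at most } n^{-r}.\tag{1}$$

It follows that $\Phi\le qn^{-r}<1$. So some coding $\theta$ extends the current codes and is fitted by no member of $\mathcal N$.

For any such coding, build $T_\theta$ from $T_0$ as follows. For each open group $g$, choose a support $J_g$ and add copies of $K$ on $J_g\cup\{F\}$ and on $J_g\cup\{g\}$. The supports may overlap. This network has $O(n)$ constraints. By (R1), the assignment $\sigma_\theta$ that gives each group its code is a solution.

The copies of $K$ connect all the groups. By (R2), every solution of $T_\theta$ therefore fits $\theta$. Thus all members of $\mathcal N$ are dead ends.

Every query rejected by the adversary violates a constraint of $T_0$ or contains a nogood, so the user rejects it too. A query accepted by rule 2 violates no copy of $K$, by (R3). It contains no nogood, since its restrictions are blind.

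Now let $e$ be accepted by rule 4. It is compatible with the constraints and nogoods that existed when it was asked. The sets of open groups and of live groups only shrink. A later nogood thus touches $s$ groups that were open when $e$ was asked, so it is not contained in $e$. A later constraint involves at least $r$ groups, all live when $e$ was asked. If $e$ assigned its whole scope, rule 4 would have marked an $r$-set of these groups, contrary to the definition of a support. Hence the user accepts $e$.

Finally, $\sigma_\theta$ is not blind, by (R3), and it touches every open group. Since $(q+1)n^{-r}<1$, (1) gives a coding $\theta'$ that extends the current codes and is fitted neither by $\sigma_\theta$ nor by any member of $\mathcal N$. The argument above applies to $T_{\theta'}$, and $\sigma_\theta\in sol(T_\theta)\setminus sol(T_{\theta'})$. ∎

We now construct relays. The first construction adapts the standard reduction of a language to its core [6].

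**Lemma 1.** *If the relations of $\Gamma$ of arity at least $r$ have no common constant, then $\Gamma$ has a relay of order $r$.*

*Proof.* Discard the other relations, and let $\rho$ be the largest arity. Among the maps $\pi:D\to D$ that send every relation into itself, choose one whose image $S$ is smallest. Put $k=|S|$. As there is no common constant, $k\ge2$.

Call $h:S\to S$ *valid* if, for each relation $R$, it sends the tuples of $R$ with entries in $S$ into $R$. Then $h\circ\pi$ preserves every relation, so $h$ is a permutation by the minimality of $S$. Its inverse is a power of $h$ and is also valid.

Let $M=k\rho$, and let the codes be the orderings of $S$. The *type* of a variable is the value it receives from the code of its group. Each group has one variable of each type. Let $K$ contain every constraint that is satisfied by the codes and whose variables lie in pairwise distinct groups. This gives (R1).

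The modes are the permutations $h$ of $S$. Put $A_j(h,\theta)=\pi^{-1}(h(u))$, where $u$ is the $j$th entry of $\theta$. For fixed $\theta$, the sets $A(h,\theta)$ are non-empty and disjoint. Every mode is sensitive because $k\ge2$.

It remains to prove the first part of (R2). Let $f$ be a solution of $K$, so that $\pi\circ f$ is also a solution. For each type $u$, some value $h(u)\in S$ is given by $\pi\circ f$ to at least $\rho$ variables of type $u$. Let $w\in R$ have its entries in $S$. For each position $i$, greedily pick a variable of type $w_i$ and value $h(w_i)$, using distinct groups. The constraint $R$ on these variables belongs to $K$, so $h(w)\in R$. Thus $h$ is valid.

The solution $f'=h^{-1}\circ\pi\circ f$ gives the value $u$ to at least $\rho$ variables of each type $u$. Suppose it gives a value $v\ne u$ to a variable $x$ of type $u$. For a tuple $w\in R$ over $S$ with $w_i=u$, repeat the greedy choice, with $x$ in position $i$ and variables whose value equals their type elsewhere. This shows that replacing one occurrence of $u$ by $v$ keeps such a tuple in $R$. By repetition, the map that sends $u$ to $v$ and fixes the rest of $S$ is valid. It is not a permutation, a contradiction.

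Hence $\pi(f(x))=h(u)$ for every variable $x$ of every type $u$, as required. ∎

**Lemma 2.** *If $\Gamma$ contains a rectangular binary relation $R$ that is not a product, then $\Gamma$ has a relay of order 2.*

*Proof.* Choose $(a_1,b_1)$ and $(a_2,b_2)$ in different blocks of $R$. Let $k=4$ and $M=2$, with codes $(a_1,a_2,b_1,b_2)$ and $(a_2,a_1,b_2,b_1)$. Call the first two variables of a group *left* and the other two *right*. For $i=1,2$, let $K$ contain $R(x,y)$ whenever $x$ is a left variable coded $a_i$ and $y$ is a right variable of another group coded $b_i$. Then (R1) holds.

The network $K$ consists of two cycles of length six. In any solution, each cycle takes its values within one block. A mode is a pair $(\alpha,\beta)$ of block indices. Its set is $P_\alpha\times P_\beta\times Q_\alpha\times Q_\beta$ for the first code, and $P_\beta\times P_\alpha\times Q_\beta\times Q_\alpha$ for the second. This gives (R2). The mode is sensitive if $\alpha\ne\beta$ and blind otherwise. ∎

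**Theorem 2 (Lower bound).** *Let $r\ge2$, and suppose that*

*(a) the relations of $\Gamma$ of arity at least $r$ have no common constant, or*

*(b) $r=2$ and $\Gamma$ contains a rectangular binary relation that is not a product.*

*Then every deterministic learner for admissible users needs $\Omega((n/\log n)^r)$ queries. This holds even if the target is satisfiable and has $O(n)$ constraints, and the user is $O(\log n)$-informed with at most $n^r$ nogoods.*

*Proof.* Lemma 1 or Lemma 2 supplies a relay. By Proposition 2, a learner that stops within $q$ queries returns the same network for two inequivalent targets. ∎

The adversary above is tailored to the learner. At the cost of a factor $n$, a single user who is known in advance defeats randomized learners too. The resulting bound is superlinear for $r\ge3$.

**Proposition 3.** *Under the hypotheses of Theorem 2, there is $s^*=O(\log n)$ with the following property. Suppose that the user rejects exactly the queries that violate a constraint and the dead ends on at least $s^*$ variables. Then every randomized learner with success probability at least $1/2$ needs $\Omega(n^{r-1}/\log^r n)$ queries.*

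*Proof.* Let $s^*=k(s+1)$, so that a query on $s^*$ variables touches at least $s$ groups. Draw a uniform coding and a uniform ordering of the groups. Let $T$ have a copy of $K$ on every $M+1$ consecutive groups. As before, every solution fits the coding. By averaging, it suffices to consider deterministic learners on this distribution.

Define the *default* answer to be acceptance for queries that are blind or have fewer than $s^*$ variables, and rejection otherwise. Blind queries extend to solutions, so they receive the default answer. A fixed query on fewer than $s^*$ variables is rejected only if it touches $r$ groups of one copy of $K$. This has probability at most $N2^{M+1}(s^*/N)^r$. Any other fixed query is accepted only if it fits, which has probability at most $n^{-r}$ by the computation behind (1).

For a small constant $c>0$, a learner limited to $cn^{r-1}/\log^r n$ queries therefore sees only default answers with probability at least $9/10$. It then returns a fixed network $L$. If $L$ is equivalent to some possible target, it has a fixed solution $\sigma_\theta$ that is not blind. This solution fits the random coding with probability at most $n^{-r}$. The success probability is thus at most $1/10+n^{-r}$. ∎

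## 5 Simple Languages Revisited

We now show that Theorem 2 cannot be improved in general. Write $\bar u$ for the complement of a Boolean tuple $u$. A Boolean relation is *antipodal* if it is contained in $\{u,\bar u\}$ for some $u$. The Boolean relations $=$, $\ne$ and $>$ are antipodal.

**Theorem 3.** *Let $\Gamma$ be a Boolean language with arities at most $r$, where $r\ge2$.*

*(i) If all relations are antipodal, then $\Gamma$ can be learned from admissible users in $O((n/\log n)^r)$ queries.*

*(ii) If every relation has exactly one tuple, then for any given $\ell\ge r$, $\Gamma$ can be learned from $\ell$-informed users in $n\,2^{O(\sqrt{\ell\log n})}$ queries.*

The $r$-ary relation $\{(1,0,\dots,0)\}$ satisfies the hypotheses of Theorem 2 and of both parts of Theorem 3. So the bound of Theorem 2 is tight for every $r$, and its nogoods cannot be shortened to length $o(\log n)$.

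Both parts use the following lemma to count the rounds that end in a rejection.

**Lemma 3.** *Let $\Sigma$ be a set of Boolean vectors that changes over time. Suppose that its size starts at most $2^n$ and never increases, and that at each time its members are distinguished by some set of at most $2n$ coordinates. A* reduction *takes a coordinate where the value 1 is most frequent, this frequency being positive, and deletes at least a fraction $\eta$ of the vectors with a 1 there. Then there are $O(\eta^{-1}n\log^2n)$ reductions.*

*Proof.* Let $p$ be the largest frequency. By Markov's inequality, at least half of the vectors have at most $4pn$ ones on the distinguishing coordinates. Hence $|\Sigma|/2\le(2n+1)^{4pn}$. When $|\Sigma|\ge4$, this gives
$$p\ge\frac{\log|\Sigma|}{8n\log(2n+1)}.$$
A reduction lowers $\log|\Sigma|$ by at least $\eta p$, so it multiplies $\log|\Sigma|$ by at most $1-\eta/(8n\log(2n+1))$. After $O(\eta^{-1}n\log^2n)$ reductions, at most three vectors remain. Each further reduction deletes at least one. ∎

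For part (i), we cut assignments into segments that each carry $O(\log n)$ bits, as in variable-to-fixed-length coding. Put $t=\lfloor\log n/(10r)\rfloor$ and $m=rt^2$. A binary word of length $w$ with $j$ ones is *short* if $\binom wj\le2^t$. To *parse* a string, repeatedly remove its longest short prefix. A string and its complement are cut at the same places.

**Lemma 4.** *A string with $a$ ones and $b$ zeros, where $a+b\le m$, is parsed into $1+O(\sqrt{ab}/t)$ words.*

*Proof.* Appending a letter multiplies the binomial coefficient of a word by at most $m$. So every word but the last has coefficient greater than $2^t/m\ge2^{t/2}$. The product of the coefficients is at most $\binom{a+b}{a}$. This is 1 if $ab=0$. Otherwise, assuming by symmetry that $a\le b$, its logarithm is at most $a\log(2eb/a)=O(\sqrt{ab})$. ∎

*Proof of Theorem 3(i).* Order the variables and divide them into intervals of $t^2$ variables, the last possibly shorter. A *cell* is a union of $r$ intervals. There are $O((n/t^2)^r)$ cells, and every scope lies in one of them. For each cell, the learner maintains a partition into *pieces*. Each piece $P$ has a reference assignment $\tau_P$. Initially each cell is one piece, with $\tau_P=0$. If $W$ ever becomes empty, the learner stops.

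*Probes and passes.* Given an assignment $\sigma$ and a piece $P$, parse $\sigma[P]\oplus\tau_P$. Each choice of between one and $r$ words covers a set $Y$ of variables. We call the pair $\{\sigma[Y],\bar\sigma[Y]\}$ a *probe* of $\sigma$ on $P$. The probes depend only on $\sigma[P]$ up to complementation. If the parsed string has $a$ ones and $b$ zeros, Lemma 4 bounds their number by
$$O\big(1+ab\,m^{r-2}/t^r\big).\tag{2}$$

There are at most $(m+1)^2\,2^t$ short words of length at most $m$. So for fixed $P$ and $\tau_P$, all assignments together have at most $((m+1)^3\,2^t)^r\le n^{1/5}$ probes. Put $\eta=n^{-1/5}$. In any non-empty family of assignments, the probes that each occur in less than a fraction $\eta$ of the members cannot account for all members. Hence some member is *typical*: each of its probes occurs in at least a fraction $\eta$ of the family.

A *pass* with $\sigma$ on $P$ asks both queries of every probe of $\sigma$. It *fails* if both queries of some probe are rejected. Every assignment with that probe then leaves $W$.

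Otherwise the pass *succeeds*. Consider $c\in T$ with scope in $P$ and relation contained in $\{u_c,\bar u_c\}$. Some probe covers this scope, and one of its two queries is accepted. So $\sigma$ equals $u_c$ or $\bar u_c$ on the scope of $c$.

*Phase 1.* For each cell $P$, make passes with a typical member $\sigma$ of $W$ until one succeeds. Then set $\tau_P=\sigma[P]$. Each failure removes at least a fraction $\eta$ of $W$, so there are $O(n/\eta)$ failures in total. From now on we maintain the following invariant.

> The scope of each $c\in T$ lies in some piece. For every piece $P$ containing it, $\tau_P$ equals $u_c$ or $\bar u_c$ on it.

*Phase 2.* The *signature* of $\sigma$ is the vector of bits
$$\sigma(x)\oplus\sigma(y)\oplus\tau_P(x)\oplus\tau_P(y),$$
indexed by pieces $P$ and pairs $x,y\in P$. It determines each $\sigma[P]$ up to complementation. Its coordinates are affine functions of $\sigma\in\mathbb F_2^n$, so at most $n$ of them determine the rest. Let $\Sigma$ be the set of signatures of members of $W$.

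While $\Sigma$ contains a non-zero vector, choose a coordinate $(P,x,y)$ where 1 is most frequent. Take one representative in $W$ for each signature with a 1 there, and make a pass on $P$ with a typical representative $\sigma$.

* If the pass fails, at least a fraction $\eta$ of these signatures disappear. This is a reduction in the sense of Lemma 3.
* If it succeeds, split $P$ according to the value of $\sigma[P]\oplus\tau_P$. Both parts are non-empty, and they inherit the restrictions of $\tau_P$. The invariant is preserved, because $\sigma[P]\oplus\tau_P$ is constant on each scope of $T$ inside $P$. The split only deletes coordinates, so $|\Sigma|$ does not increase.

*Phase 3.* Ask $\tau_P$ and $\bar\tau_P$ for every piece $P$. Each remaining member of $W$ has signature zero, so on every piece it coincides with an accepted query. By the invariant it satisfies $T$. Hence $W=sol(T)$.

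*Number of queries.* There are $O(n^{6/5}\log^2n)$ failed passes, each with $O(m^r)$ queries. Their total cost is $o((n/\log n)^r)$.

Each cell has one successful pass in Phase 1, fewer than $m$ splits, and at most $2m$ queries in Phase 3. A pair of its variables is separated at most once, so the products $ab$ over its splits sum to at most $m^2$. By (2), these steps cost $O(m+m^r/t^r)=O(t^r)$ queries per cell. Summing over the cells gives $O((n/t)^r)$. ∎

*Proof of Theorem 3(ii).* A *candidate* is a constraint of $B$ violated by no accepted query. Every constraint of $T$ is a candidate. A variable–value pair is *suspect* if it contradicts the tuple of some candidate.

Let $Y$ be the set of variables that occur in candidates, and let $\Sigma=\{\sigma[Y]:\sigma\in W\}$. The size of $\Sigma$ never increases. Every variable of $Y$ has a suspect value, so a member of $\Sigma$ is determined by the suspect pairs it uses. We view it as a vector indexed by these pairs. If all vectors are zero, then $W=sol(T)$.

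Otherwise, let $z$ be a most frequent suspect pair. Let $\Sigma_z$ be the set of members that use $z$, and $B_z$ the set of candidates that $z$ contradicts. Put
$$j=\big\lceil\sqrt{\ell\log n}\,\big\rceil,\qquad\eta=2^{-r}\big(2(2n+1)^\ell\big)^{-1/j}.$$
We use dependent random choice [11]. Draw $j$ independent uniform members of $\Sigma_z$, and let $e$ be the partial assignment on which they all agree.

For $c\in B_z$, some tuple on the scope of $c$ has frequency at least $2^{-r}$ in $\Sigma_z$. So with probability at least $2^{-rj}$, the query $e$ assigns the whole scope and therefore violates $c$.

Call $e$ *bad* if it has a restriction to at most $\ell$ variables whose frequency in $\Sigma_z$ is below $\eta$. This has probability at most $(2n+1)^\ell\eta^j=2^{-rj-1}$. The fraction of $B_z$ violated by $e$, minus the indicator that $e$ is bad, thus has expectation at least $2^{-rj-1}$. Hence some $e$ is not bad and violates at least a fraction $2^{-rj-1}$ of $B_z$. The learner asks such a query.

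If it is accepted, $B_z$ loses that fraction of its members. This happens $O(2^{rj}\log n)$ times for each of the $2n$ pairs $z$.

If it is rejected, the learner finds a minimal rejected restriction by repeated binary search, as in [2]. The user is $\ell$-informed, so this restriction has at most $\ell$ variables and is found with $O(\ell\log n)$ queries. Since $e$ is not bad, it eliminates at least a fraction $\eta$ of $\Sigma_z$. By Lemma 3, this happens $O(\eta^{-1}n\log^2n)$ times.

Both $2^{rj}$ and $\eta^{-1}\ell\log^3n$ are $2^{O(\sqrt{\ell\log n})}$, which gives the bound. ∎

We can now return to the languages classified in [2].

**Corollary 1.** *For non-empty $\Gamma\subseteq\{=,\ne,>\}$ over a fixed finite domain $D\subset\mathbb Z$ with $|D|\geq 2$, the optimal number of queries of a deterministic learner is as follows.*

| Language | Plain user [2] | Perfect user | Arbitrary admissible user |
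|---|---|---|---|
| $d=2$ and $\Gamma=\{>\}$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n^2/\log^2n)$ |
| $d=2$ and $\Gamma\ne\{>\}$, or $\Gamma=\{=\}$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ | $\Theta(n^2/\log^2n)$ |
| All other cases | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

*Proof.* The bounds for the plain user are Theorem 3 of [2]. Its lower bounds are bounds on $\log|\mathcal C_n|$, so they hold for all users. Exhaustive questioning then settles the last row.

In the first two rows $\mathrm{CL}(n)=O(n)$, and in the first row $|\mathcal C_n|\le3^n+1$. Theorem 1 gives the upper bounds for the perfect user.

For admissible users, Theorem 2(a) applies if $\Gamma$ contains $\ne$ or $>$, and Theorem 2(b) applies to $\{=\}$. Theorem 3(i) gives the matching upper bound when $d=2$.

For $\{=\}$ over a larger domain, run the Boolean learner on two of the values. On these queries the user is admissible for the Boolean network with the same scopes. Over either domain, two networks are equivalent exactly when they have the same connected components. ∎

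The same jump occurs for all binary languages.

**Corollary 2.** *Let all relations of $\Gamma$ be binary. If they are all products and have a common constant, then $O(n)$ complete queries suffice. Otherwise, every deterministic learner for admissible users needs $\Omega(n^2/\log^2n)$ queries.*

*Proof.* In the first case, $sol(T)$ is a Cartesian product that contains a known constant assignment. Changing one variable of this assignment at a time determines it.

Otherwise, either Theorem 2 applies or some $R\in\Gamma$ is not rectangular. In the latter case we use the counting argument of [2, 3]. Let $(a,b),(a,b'),(a',b)\in R$ and $(a',b')\notin R$, and take variables $x_i,y_j$ for $1\le i,j\le\lfloor n/2\rfloor$. Set $x_i=a'$ and $y_j=b'$, all other $x$-variables to $a$, and all other $y$-variables to $b$. Among the constraints $R(x_{i'},y_{j'})$, this violates only $R(x_i,y_j)$. All subsets of these constraints are therefore inequivalent, and $\log|\mathcal C_n|=\Omega(n^2)$. ∎

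## 6 Conclusion

The near-linear bounds for partial queries depend on knowing how much the user infers. If she may reject an arbitrary selection of dead ends, exhaustive questioning is within a factor $O(\log^rn)$ of the best deterministic strategy for every $r$-ary language without a common constant. Implied nogoods of logarithmic length suffice to cause this. Both the factor and the length are tight for some language of each arity.

Three questions remain open. First, our lower bounds for deterministic and randomized learners differ by a factor $n$, and we do not know the true randomized complexity. Second, we have shown that nogoods of length $o(\log n)$ are nearly harmless only for Boolean relations with one tuple. Third, our lower bounds do not cover a user who is known to run a specific propagation algorithm, such as arc consistency.

## References

[1] N. Belmecheri, A. Gotlieb, N. Lazaar, and H. Spieker. Learning symbolic constraint representations from examples: A neuro-symbolic approach. arXiv:2609.12267, 2026.

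[2] C. Bessiere, C. Carbonnel, A. Dries, E. Hebrard, G. Katsirelos, N. Lazaar, N. Narodytska, C.-G. Quimper, K. Stergiou, D. C. Tsouros, and T. Walsh. Partial queries for constraint acquisition. arXiv:2003.06649, 2020. Journal version: Learning constraints through partial queries, *Artificial Intelligence* 319, 2023. Numbering refers to the arXiv version.

[3] C. Bessiere, C. Carbonnel, and G. Katsirelos. Chain length and CSPs learnable with few queries. In *Proceedings of AAAI*, 2020.

[4] C. Bessiere, F. Koriche, N. Lazaar, and B. O'Sullivan. Constraint acquisition. *Artificial Intelligence* 244:315–342, 2017.

[5] J. Brakensiek, V. Guruswami, and A. Putterman. Separating non-redundancy and chain length. arXiv:2609.17914, 2026.

[6] A. Bulatov, P. Jeavons, and A. Krokhin. Classifying the complexity of constraints using finite algebras. *SIAM Journal on Computing* 34(3):720–742, 2005.

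[7] P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A* 14:298–301, 1973.

[8] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, 1995.

[9] R. Khardon and D. Roth. Learning to reason with a restricted view. *Machine Learning* 35:95–116, 1999.

[10] D. C. Tsouros, K. Stergiou, and C. Bessiere. Omissions in constraint acquisition. In *Proceedings of CP*, pages 935–951, 2020.

[11] J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms* 38:68–99, 2011.
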